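\documentclass[11pt,oneside,a4paper]{article}
\usepackage[top=1in,bottom=1in,left=0.85in,right=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Reg}{\mathcal R}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Learn}{\mathsf{Learn}}

\title{The Price of Anytime Cumulative Constraints in Stochastic\\ Linear Bandits Is Logarithmic in the Safety Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies stochastic linear bandits in which costs are revealed after acting and the expected cumulative cost must be nonpositive in every round. The algorithm of Liu, Li, Shi and Ying meets this requirement only after an initial period. We determine the price of removing that period when the learner has one safe action, whose margin $\gamma$ may be far smaller than the known Slater's constant $\delta$. For one constraint and a fixed action set in dimension $d$, the price is an additive regret of $\Theta\big(\frac{d^2}{\delta^2}\log\frac{\delta}{\gamma}\big)$. We prove that it rises to $\tilde\Theta\big(\frac{d^2}{\delta\gamma}\big)$ under anytime policy constraints and to $\tilde\Theta\big(\frac{d^2}{\gamma^2}\big)$ under anytime action constraints. The anytime cumulative constraint is therefore exponentially cheaper than both, but strictly more expensive than a constraint at the horizon alone. For $J$-armed bandits we also find the coefficient of $\log(1/\gamma)$, which is asymptotic to $J/(2\delta^2)$ for large $J$ and small $\delta$. The upper bounds come from starting a learning algorithm at a random time. The matching lower bounds limit how fast any feasible policy can increase its exploration.
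\end{abstract}

\section{Introduction}
A learner that operates under a budget, a fairness rule or a safety limit often discovers what an action costs only by taking it. This paper asks how much regret such a learner must accept if the limit applies from the first round.

We use the linear-cost model of Liu, Li, Shi and Ying \cite{LLSY}. In round $t$ the learner sees an i.i.d.\ context $c(t)$ and chooses $A(t)\in\{0,1,\dots,J\}$. It then observes noisy versions of the reward $r_t=r(c(t),A(t))$ and of the cost vector $w_t=w(c(t),A(t))\in\mathbb R^K$, where
\[
r(c,j)=\langle\theta_*,\phi(c,j)\rangle,\qquad w^{(k)}(c,j)=\langle\mu_*^{(k)},\psi(c,j)\rangle .
\]
The features $\phi,\psi\in\mathbb R^d$ are known. The parameters and the context distribution are not. The problem posed in \cite{LLSY} is
\begin{equation}\label{eq:problem}
\max\ \E\Big[\sum_{t=1}^T r_t\Big]\qquad\text{subject to}\qquad \E\Big[\sum_{t=1}^{\tau}w_t\Big]\le0\quad\text{for all }\tau\in[T].
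\end{equation}
For $K=1$ and a known Slater's constant $\delta$, Theorem 2 of \cite{LLSY} gives regret $\tilde O(d\sqrt\tau/\delta+d^4/\delta^3)$. It guarantees the constraint only after $O(d^2\delta^{-4}\log^2T)$ rounds.

To be feasible in round one, the learner needs something safe to play. We assume that action $0$ has cost at most $-\gamma$. The two margins have different roles: $\gamma$ belongs to an action that the learner already has, and $\delta$ to a policy that it must find. We are interested in the case $\gamma\ll\delta$, where the default action barely meets the limit.

\subsection*{Four constraint formulations}
Figure 1 of \cite{LLSY} and the discussion around it compare the following requirements conceptually. Let $\F_t$ be the history up to round $t$, and fix $\chi=(8T)^{-2}$.
\begin{itemize}[leftmargin=2.5em]
\item[(F)] \emph{Fixed-horizon cumulative:} $\E\sum_{t\le T}w_t\le0$.
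\item[(C)] \emph{Anytime cumulative:} the constraint in \eqref{eq:problem}.
\item[(P)] \emph{Anytime policy} \cite{PGBJ}: with probability at least $1-\chi$, $\E[w_t\mid\F_{t-1}]\le0$ for all $t\le T$.
\item[(A)] \emph{Anytime action} \cite{AAT}: with probability at least $1-\chi$, $w_t\le0$ for all $t\le T$.
\end{itemize}
Liu et al.\ regard (P) as the closest relative of (C). We show that the two are exponentially far apart.

\subsection*{Main Contributions}
For one constraint and a fixed action set, the minimax regret under each formulation is $\tilde\Theta(d\sqrt T/\delta)$ plus an additive term, capped at $T$. We determine the additive term in all four cases.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
(F)&(C)&(P)&(A)\\\hline
none&$\Theta\big(\frac{d^2}{\delta^2}\log\frac\delta\gamma\big)$&$\tilde\Theta\big(\frac{d^2}{\delta^2}\cdot\frac\delta\gamma\big)$&$\tilde\Theta\big(\frac{d^2}{\delta^2}\cdot\frac{\delta^2}{\gamma^2}\big)$\\\hline
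\end{tabular}
\end{center}
The main result is the entry for (C), which is tight up to an absolute constant. Its lower bound shows how far the initial period of \cite{LLSY} can be improved: the violation can be removed, but every halving of $\gamma$ then costs a further $\Omega(d^2/\delta^2)$ regret. Up to a logarithmic factor that is independent of $\gamma$ and $T$, the upper bound extends to an unknown context distribution. It also extends to $K$ constraints, with $d+\sqrt K$ in place of $d$.

We also identify the source of the gap between (C) and (P). Our algorithm has $\E w_t\le0$ in each single round, while our lower bound for (P) allows costs to cancel across rounds. The gap therefore comes from taking expectations, and not from summing over time. It also requires knowledge of $\delta$. Finally, for multi-armed bandits we obtain the leading constant under (C).

\subsection*{Related Work}
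Pacchiano et al.\ \cite{PGBJ} obtain regret $\tilde O(d\sqrt T/\gamma)$ under (P). The lower bounds in \cite{PGBJ,PGB} contain a term of order $1/\gamma^2$ and do not distinguish the two margins. Zuo and Stradi \cite{ZS} do distinguish a known initial margin from the Slater margin, for episodic MDPs with high-probability constraints in each episode. Our entry for (P) is a linear-bandit counterpart of that question, and we do not claim the idea of replacing the initial safe policy by a better one. Conservative bandits \cite{WSLS,KGAV} impose a cumulative constraint in every round and pay an additive term polynomial in $1/\gamma$. They are not promised a policy with a larger margin.

Geometric growth of an exploration probability is known from incentivized exploration \cite{KMP,SS}, where the constraint is averaged over a prior. Our random start uses the same mechanism for a constraint that must hold on each instance. The learning subroutine is the algorithm of \cite{LLSY} with different parameters. We also use phased elimination \cite{LS} and a search rule of the type studied in \cite{LPXG}. The hard linear instances are hypercubes, as in \cite[Chapter 24]{LS}. The $d\sqrt T/\delta$ lower bound is a routine use of that construction and is included for completeness.

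\medskip\noindent{\bf Notation.} $[N]=\{1,\dots,N\}$, $\|\cdot\|$ is the Euclidean norm, and vector inequalities are coordinatewise. Logarithms are natural. $C$ is an absolute constant that may change from line to line. In our bounds, $\tilde O$ and $\tilde\Theta$ hide powers of $\log(2KT)$.

\section{A Pessimistic-Optimistic Algorithm with a Random Start}\label{sec:alg}
We begin with an example. Besides action $0$, suppose there are two actions with noiseless costs $-\delta$ and $1$, in unknown order. One trial reveals the order. Under (P), the learner can attempt this trial only with probability $O(\gamma)$ per round, so it waits about $1/\gamma$ rounds.

Under (C), let $F$ be the probability that the trial has already happened, and let $f$ be the probability that it happens now. If the learner plays the good action after the trial, the expected cost of the current round is at most
\[
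-\delta F+f-\gamma(1-F-f).
\]
So $f$ can be of order $\gamma+\delta F$. The runs that have finished learning pay for the runs that are starting, and $F$ reaches one in $O(\delta^{-1}\log(1+\delta/\gamma))$ rounds.

The general algorithm replaces the trial by the following subroutine. Let $\bar d=d+\sqrt K$, let $C_0$ be a large absolute constant, and put
\[
n(\epsilon)=\big\lceil C_0\,\bar d^{\,2}\epsilon^{-2}\log^2(\bar d/\epsilon)\big\rceil .
\]

\vspace{0.1in}\hrule\vspace{0.08in}
\noindent{\bf Subroutine $\Learn(\epsilon)$}
\vspace{0.08in}\hrule\vspace{0.08in}
\noindent{\bf Initialization:} Discard earlier data. Set $n=n(\epsilon)$, $V=\delta\sqrt{Kn}$ and $Q_1=0$. Draw $U$ uniformly from $[n]$.

\noindent For $u=1,\dots,n$:
\begin{itemize}[leftmargin=*]
\item {\bf Estimates:} Use Lemma \ref{lem:linucb} with $p=n^{-3}$ to form an upper confidence bound $\hat r_u(c,j)$, clipped to $[0,1]$, and lower confidence bounds $\check w_u(c,j)$, clipped to $[-1,1]^K$.
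\item {\bf Action:} In context $c$, play a maximizer $j$ of $V\hat r_u(c,j)-\langle Q_u,\check w_u(c,j)\rangle$.
\item {\bf Dual update:} Set $Q_{u+1}=[Q_u+\check w_u(c,j)+2\epsilon\mathbf 1]^+$.
\end{itemize}
After round $n$, keep using the map from contexts to actions of round $U$.
\vspace{0.08in}\hrule\vspace{0.08in}
\noindent{\bf The Random-Start Algorithm}
\vspace{0.08in}\hrule\vspace{0.08in}
\noindent{\bf Initialization:} The incumbent policy always plays action $0$.

\noindent For stages $i=0,1,2,\dots$:
\begin{itemize}[leftmargin=*]
\item {\bf Set:} $\epsilon_i=2^{-i}\delta/4$ and $n_i=n(\epsilon_i)$. Put $g_0=\gamma/4$, and $g_i=\epsilon_i$ for $i\ge1$. The stage lasts $D_i+n_i$ rounds, where $D_i=\lceil3n_i\log(1+\epsilon_i/g_i)\rceil$.
\item {\bf Random start:} Independently draw $\sigma\in[D_i]$ with $\Pp(\sigma=s)\propto(1+\frac1{2n_i})^s$.
\item {\bf Play:} Follow the incumbent before round $\sigma$ of the stage. In round $\sigma$, start $\Learn(\epsilon_i)$, which becomes the incumbent.
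\end{itemize}
\hrule\vspace{0.1in}

The algorithm does not use $T$. Its work per round is that of $K+1$ LinUCB estimators.

\section{Main Results: Upper and Lower Bounds}
\subsection{Baseline and Assumptions}
A \emph{rule} $x$ maps contexts to distributions over actions. Write $r(x)$ and $w(x)$ for its mean reward and cost. As in \cite{LLSY}, the baseline and the regret are
\[
\OPT=\max\{r(x):w(x)\le0\},\qquad \Reg(\tau)=\tau\,\OPT-\E\sum_{t\le\tau}r_t .
\]
\begin{assumption}\label{a:model}
Contexts are i.i.d.\ on a countable set. Features have norm at most $1$, parameters have norm at most $\sqrt d$, $r\in[0,1]$ and $w\in[-1,1]^K$. The conditional law of the feedback depends only on the current context and action, and each noise coordinate is centered and $1$-subGaussian.
\end{assumption}
\begin{assumption}[Safe action]\label{a:safe}
For a known $\gamma>0$, $w(c,0)\le-\gamma\mathbf1$ for all $c$.
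\end{assumption}
\begin{assumption}[Slater's condition]\label{a:slater}
For a known $\delta\in[\gamma,1]$, some unknown rule has $w(x)\le-\delta\mathbf1$.
\end{assumption}

To compare the four formulations against the same baseline, we use a single context and allow \emph{blended actions}. This means that the learner may play a convex combination of actions, which has the corresponding combination of features and noise as in Assumption \ref{a:model}. Only the upper bound for (A) uses blending. The lower bounds of Theorem \ref{thm:lower} hold with or without it.

\subsection{Regret Bounds}
\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{a:model}--\ref{a:slater} hold.
\begin{enumerate}[label=(\roman*)]
\item The random-start algorithm has $\E w_t\le0$ for every $t\ge1$, and for every $\tau$,
\[
\Reg(\tau)\le C\frac{\bar d\sqrt\tau\log(2\tau)}{\delta}+C\frac{\bar d^{\,2}}{\delta^2}\log^2\Big(\frac{\bar d}{\delta}\Big)\log\Big(1+\frac\delta\gamma\Big).
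\]
\item For $K=1$ and a single context, a variant has $\E w_t\le0$ for every $t\ge1$, and for every $\tau$,
\[
\Reg(\tau)\le C\frac{d\sqrt\tau\log(2\tau)}{\delta}+C\frac{d^2}{\delta^2}\log\Big(1+\frac\delta\gamma\Big).
\]
\end{enumerate}
\end{theorem}

Define
\[
H_{\rm F}=0,\qquad H_{\rm C}=\frac{d^2}{\delta^2}\log\frac\delta\gamma,\qquad H_{\rm P}=\frac{d^2}{\delta\gamma},\qquad H_{\rm A}=\frac{d^2}{\gamma^2}.
\]
\begin{theorem}\label{thm:lower}
Let $d\ge4$, $\delta\le1/8$, $\gamma\le\delta/4$, $T\ge1$ and ${\rm X}\in\{{\rm F,C,P,A}\}$. There is a family of instances with $K=1$, a single context, common features, known rewards and parameter norms at most $1$, which satisfies Assumptions \ref{a:model}--\ref{a:slater} and has the following property. Every policy that satisfies {\rm(X)} on the whole family has, on some member,
\[
\Reg(T)\ge\frac1C\min\Big\{T,\ \frac{d\sqrt T}{\delta}+H_{\rm X}\Big\}.
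\]
The terms $H_{\rm P}$ and $H_{\rm A}$ remain necessary when $\chi=1/8$. The term $H_{\rm P}$ remains necessary if {\rm(P)} is further weakened to require only $\sum_{t\le\tau}\E[w_t\mid\F_{t-1}]\le0$ for all $\tau\le T$, with probability at least $7/8$.
\end{theorem}

\begin{theorem}\label{thm:PA}
Under Assumptions \ref{a:model}--\ref{a:slater} with a single context, for each ${\rm X}\in\{{\rm P,A}\}$ there is a policy that satisfies {\rm(X)} and has $\Reg(T)=\tilde O(d\sqrt T/\delta+H_{\rm X})$. It does not use $\delta$.
\end{theorem}
Theorem \ref{thm:PA} is proved in Appendix \ref{app:PA}. The upper bound for (F) is given at the end of Section \ref{sec:upper}. Together, the results yield the table in the introduction.
\begin{corollary}
For $K=1$, a single context and the parameter range of Theorem \ref{thm:lower}, the minimax regret under {\rm(X)}, for worst-case features, is $\tilde\Theta(\min\{T,\,d\sqrt T/\delta+H_{\rm X}\})$. For {\rm(C)}, the only hidden logarithm multiplies $d\sqrt T/\delta$.
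\end{corollary}

\noindent{\bf Dependence on the safety margin.} The terms $H_{\rm X}$ do not grow with $T$. They govern how long the learner must wait before its average regret can become small. For fixed $d$ and $\delta$, this time is bounded under (F) and is of order $\log(1/\gamma)$ under (C). Under (P) and (A) it is of order $1/\gamma$ and $1/\gamma^2$, up to logarithms.

\subsection{The Leading Constant for Multi-Armed Bandits}
Consider a single context and $K=1$. Arms $1,\dots,J$ have arbitrary reward distributions on $[0,1]$ and cost distributions on $[-1,1]$, and one of them has mean cost at most $-\delta$. Action $0$ has cost $-\gamma$.
\begin{theorem}\label{thm:mab}
Let $J\ge16$ and $0<\gamma\le\delta<1$. Put
\[
\eta=\frac{1+\log J}{J},\qquad L_-=\frac{1-2\eta}{1+2\eta}\cdot\frac{J}{\delta\log\frac{1+\delta}{1-\delta}},\qquad L_+=\frac{(1+\delta)J}{2\delta^2}.
\]
\begin{enumerate}[label=(\roman*)]
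\item Some policy has $\E w_t\le0$ for all $t$ and $\Reg(\tau)\le L_+\log(1/\gamma)+C_{J,\delta}\sqrt\tau\log(2\tau)$ for all $\tau$, on every such instance. Here $C_{J,\delta}$ depends only on $J$ and $\delta$.
\item If $T\ge L_-\log(\delta/\gamma)$, every policy that satisfies {\rm(C)} on all such instances has $\Reg(T)\ge L_-(\log(\delta/\gamma)-4)-1$ on one of them.
\end{enumerate}
\end{theorem}
Both coefficients equal $\frac{J}{2\delta^2}\big(1+O(\delta+\frac{\log J}J)\big)$. For example, if $\gamma\to0$ with $T=\lceil\log^{3/2}(1/\gamma)\rceil$, then every limit point of the minimax regret divided by $\log(1/\gamma)$ lies in $[L_-,L_+]$.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}
The proof separates learning from the choice of the starting time. Call a policy an \emph{$(n,\epsilon)$-learner} if, on every instance,
\begin{equation}\label{eq:learner}
\sum_{u=u_1}^{u_2}(\E w_u+\epsilon\mathbf1)\le n\epsilon\mathbf1\quad\text{for all }u_1\le u_2,\qquad\text{and}\qquad \E w_u\le-\epsilon\mathbf1\quad\text{for }u>n .
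\end{equation}
The next two lemmas are proved in Appendices \ref{app:learn} and \ref{app:elim}.
\begin{lemma}\label{lem:learn}
For $\epsilon\le\delta/4$, $\Learn(\epsilon)$ is an $(n(\epsilon),\epsilon)$-learner. Its regret up to any round $u\le n(\epsilon)$ is at most $3n(\epsilon)\epsilon/\delta$, and each later round adds at most $3\epsilon/\delta$.
\end{lemma}
\begin{lemma}\label{lem:elim}
For $K=1$ and a single context, there is an $(n,\delta/2)$-learner with $n\le Cd^2/\delta^2$.
\end{lemma}
A random start removes the initial violation of any learner.
\begin{lemma}\label{lem:delay}
Let $0<g\le\epsilon$, and suppose that an incumbent policy has expected cost at most $-g\mathbf1$ in every round. Let $D=\lceil3n\log(1+\epsilon/g)\rceil$ and $\nu=1+\frac1{2n}$. Switch to a fresh $(n,\epsilon)$-learner at an independent time $\sigma\in[D]$ with $\Pp(\sigma=s)\propto\nu^s$. Then $\E w_t\le0$ for all $t$.
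\end{lemma}
\begin{proof}
Write $f_s=\Pp(\sigma=s)$ and $F_s=\Pp(\sigma\le s)$. Since $\log\nu\ge\frac1{3n}$, we have $\nu^D-1\ge\epsilon/g$. For $s\in[D]$, $F_s=(\nu^s-1)/(\nu^D-1)$, and hence
\begin{equation}\label{eq:density}
f_s=\frac1{2n}\Big(F_{s-1}+\frac1{\nu^D-1}\Big)\le\frac{\epsilon F_s+g}{2n\epsilon}.
\end{equation}
Fix a constraint $k$. Let $e_u-\epsilon$ be the learner's expected $k$th cost in its own round $u$, and put $m=\min\{t,D\}$. Conditioning on $\sigma$ gives
\[
\E w^{(k)}_t\le-g(1-F_m)-\epsilon F_m+\sum_{s=1}^mf_se_{t-s+1}.
\]
The sequence $0=f_0,f_1,\dots,f_m$ is increasing. So by \eqref{eq:learner} and \eqref{eq:density},
\[
\sum_{s=1}^mf_se_{t-s+1}=\sum_{l=1}^m(f_l-f_{l-1})\sum_{s=l}^me_{t-s+1}\le f_m n\epsilon\le\frac{\epsilon F_m+g}2 .
\]
Finally, $g(1-F_m)+\epsilon F_m\ge\max\{g,\epsilon F_m\}$ because $g\le\epsilon$.
\end{proof}

\noindent{\bf Part (i).} The incumbent of stage $0$ has margin at least $g_0$. The incumbent of stage $i\ge1$ has finished learning, so its expected cost is at most $-\epsilon_{i-1}\mathbf 1\le-g_i\mathbf1$. Lemma \ref{lem:delay} gives $\E w_t\le0$ in every stage.

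The regret of stage $0$ is at most its length, which gives the second term of the bound. Stage $i\ge1$ has at most $5n_i$ rounds. By Lemma \ref{lem:learn}, every initial segment of it has regret at most
\[
Cn_i\epsilon_i/\delta\le C\bar d\sqrt{n_i}\,\log(n_i)/\delta .
\]
We have $3n_{i-1}\le n_i\le8n_{i-1}$, and stage $i$ starts after round $n_{i-1}$. Summing over the stages that start by round $\tau$ gives the first term.

\medskip\noindent{\bf Part (ii).} Apply Lemma \ref{lem:delay} to action $0$ and the learner of Lemma \ref{lem:elim}, with $g=\gamma/2$. After $Cd^2\delta^{-2}\log(1+\delta/\gamma)$ rounds, this policy has expected cost at most $-\delta/2$ per round. Use it as the first incumbent of the random-start algorithm, with $\delta/2$ in place of $\gamma$. Stage $0$ now has at most $Cn_0$ rounds, and
\begin{equation}\label{eq:absorb}
\min\{\tau,n_0\}\le Cd\sqrt\tau\log(2\tau)/\delta .
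\end{equation}
This is immediate if $\tau\le d^2/\delta^2$. Otherwise it follows from $\min\{\tau,n_0\}\le\sqrt{\tau n_0}$ and $\log(\bar d/\epsilon_0)\le C\log(2\tau)$. The later stages are bounded as in part (i). \qed

\medskip\noindent{\bf The upper bound for (F).} Let $K=1$. If $T<n_0$, always play action $0$. Otherwise replace stage $0$ by the first $n_0$ rounds of $\Learn(\epsilon_0)$. Their total expected cost is nonpositive by \eqref{eq:learner}, so (F) holds. In both cases, \eqref{eq:absorb} and the bound on the later stages give $\Reg(T)\le Cd\sqrt T\log(2T)/\delta$.

\section{Proof of Theorem \ref{thm:lower}}
In the hard instances, exploration has positive cost until the learner has information, and its information is at most proportional to its past exploration. Under (C), these two facts give a recursion that limits the growth of exploration. We solve it with the following observation: if $N_0=0$, $\alpha>0$ and $N_\tau\le h\tau+\alpha\sum_{t<\tau}N_t$ for all $\tau\le T$, then by induction
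\begin{equation}\label{eq:gronwall}
N_\tau\le h\sum_{t=0}^{\tau-1}(1+\alpha)^t\qquad(\tau\le T).
\end{equation}

\subsection{The Instances and an Information Bound}
Let $m=d-3$. The actions are $0$, the vertices $x\in\{\pm1\}^m$ and, in Section \ref{sec:root} only, an action $\star$. For a hidden $v\in\{\pm1\}^m$, the costs are
\[
w(0)=-\gamma,\qquad w(\star)=\delta,\qquad w(x)=a-\Delta\langle x,v\rangle/m,
\]
where $|a|\le3\delta$ and $0<\Delta\le4\delta$. They are observed with standard Gaussian noise. Take $\psi(0)=e_1$, $\psi(\star)=e_2$ and $\psi(x)=(0,0,1,x/\sqrt m)/\sqrt2$. Then $\|\mu_*\|^2\le52\delta^2\le1$. Rewards are known constants in $\{0,1\}$, represented by $\phi=re_1$ and $\theta_*=e_1$.

Let $q_t\in[0,1]$ be the total weight that the action of round $t$ puts on the vertices, and let $z_t$ be the corresponding weighted sum of vertices. Thus $\|z_t\|_\infty\le q_t$. In this section $v$ is uniformly random, expectations include $v$, and $\kappa=\Delta/m$.

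\begin{lemma}\label{lem:info}
Let $S$ be a bounded stopping time, and let $y\in\mathbb R^m$ be bounded and conditionally independent of $v$ given $\F_S$. Then
\[
\frac{\E\langle y,v\rangle}m\le\kappa\Big(\E\|y\|_\infty^2\cdot\E\sum_{t\le S}q_t^2\Big)^{1/2}.
\]
This holds whether or not the learner's random seed is included in $\F_0$.
\end{lemma}
\begin{proof}
Fix $i$ and the other coordinates $v_{-i}$. Let $P^+$, $P^-$ and $P^0$ be the laws of the stopped history when $v_i$ is set to $1$, $-1$ and $0$. The chain rule gives $\KL(P^\pm\|P^0)=\frac{\kappa^2}2\E^\pm\sum_{t\le S}z_{t,i}^2$. Mutual information is at most the average divergence to any reference law, and $v_i$ is independent of $v_{-i}$. Therefore
\[
I(v_i;\F_S)\le I(v_i;\F_S\mid v_{-i})\le\frac{\kappa^2}2\E\sum_{t\le S}q_t^2 .
\]
Put $M_i=\E[v_i\mid\F_S]$. Pinsker's inequality gives $\E M_i^2\le2I(v_i;\F_S)$. Now apply Cauchy--Schwarz to $\E[y_iv_i]=\E[y_iM_i]$ and average over $i$.
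\end{proof}

In the next two subsections, $a=3\delta$ and $\Delta=4\delta$. Each vertex has reward $1$, and action $0$ has reward $0$. The vertex $v$ has cost $-\delta$, so Slater's condition holds and $\OPT=1$. The regret of round $t$ is $1-q_t\ge0$, and
\begin{equation}\label{eq:cost}
w_t\ge-\gamma+3\delta q_t-4\delta\langle z_t,v\rangle/m .
\end{equation}

\subsection{Anytime Cumulative Constraints}
Let $p_t=\E q_t$ and $N_\tau=\sum_{t\le\tau}p_t$. Apply Lemma \ref{lem:info} with $S=t-1$ and $y=z_t$. Since $q_s^2\le q_s$, \eqref{eq:cost} gives
\[
\E w_t\ge-\gamma+3\delta p_t-4\delta\kappa\sqrt{p_tN_{t-1}}\ge-\gamma+\delta p_t-2\delta\kappa^2N_{t-1}.
\]
Constraint (C) holds for each $v$, so it holds on average. Hence $N_\tau\le\gamma\tau/\delta+2\kappa^2\sum_{t<\tau}N_t$ for every $\tau\le T$, and \eqref{eq:gronwall} yields
\[
N_\tau\le\frac{\gamma\tau}\delta\,e^{2\kappa^2(\tau-1)} .
\]
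Take $\tau=\min\{T,\lceil\frac1{4\kappa^2}\log\frac\delta\gamma\rceil\}$. Then $N_\tau\le\tau\sqrt{\gamma/\delta}\le\tau/2$. The regret averaged over $v$ is therefore at least
\[
\tau-N_\tau\ge\frac12\min\Big\{T,\ \frac{m^2}{64\delta^2}\log\frac\delta\gamma\Big\}.
\]

\subsection{Anytime Policy and Action Constraints}
Put $N=1/(64\kappa^2)=m^2/(1024\delta^2)$. Suppose that, in Lemma \ref{lem:info}, $\|y\|_\infty\le1$ and $\E\sum_{t\le S}q_t^2\le N$. Then $\langle y,v\rangle/m$ is at least $-1$ and has mean at most $1/8$. Markov's inequality gives
\begin{equation}\label{eq:markov}
\Pp\big(\langle y,v\rangle/m\ge1/2\big)\le3/4 .
\end{equation}

\noindent{\bf Policy constraints.} We treat the weakened form stated in the theorem. Let $\bar q_t$ and $\bar z_t$ be the conditional means of $q_t$ and $z_t$ given $\F_{t-1}$. They are determined by the policy and the history. Set $\tau=\min\{T,\max\{1,\lfloor N\delta/\gamma\rfloor\}\}$, and let $\sigma$ be the first round with $\sum_{t\le\sigma}\bar q_t\ge\gamma\tau/\delta$.

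Then $S=\min\{\sigma,\tau\}-1$ is a stopping time, and $\E\sum_{t\le S}q_t^2\le\E\sum_{t\le S}\bar q_t\le N$. (The sum is empty if $\tau=1$.) Define the $\F_S$-measurable vector
\[
y=\frac{\sum_{t\le\sigma}\bar z_t}{\sum_{t\le\sigma}\bar q_t}\quad\text{if }\sigma\le\tau,\qquad y=0\quad\text{otherwise}.
\]
If $\sigma\le\tau$ and the constraint holds at $\sigma$, then \eqref{eq:cost} forces $\langle y,v\rangle/m\ge1/2$. By \eqref{eq:markov}, $\Pp(\sigma\le\tau)\le3/4+1/8$. On the remaining event, $\sum_{t\le\tau}(1-\bar q_t)\ge3\tau/4$. The average regret is thus at least $3\tau/32$.

\medskip\noindent{\bf Action constraints.} Include the seed in $\F_0$, so that $q_t$ and $z_t$ are predictable. Set $\tau=\min\{T,\max\{1,\lfloor N\delta^2/\gamma^2\rfloor\}\}$, and let $\sigma$ be the first round with $q_\sigma\ge\gamma/\delta$. For $S=\min\{\sigma,\tau\}-1$ we have $\sum_{t\le S}q_t^2\le N$.

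Put $y=z_\sigma/q_\sigma$ if $\sigma\le\tau$, and $y=0$ otherwise. If $\sigma\le\tau$ and $w_\sigma\le0$, then \eqref{eq:cost} again forces $\langle y,v\rangle/m\ge1/2$. As before, $\Pp(\sigma>\tau)\ge1/8$ and the average regret is at least $3\tau/32$.

\subsection{The Term $d\sqrt T/\delta$}\label{sec:root}
Now give reward $1$ to $\star$ and reward $0$ to all other actions. Take $\Delta=\min\{\delta,m/(4\sqrt T)\}$ and $a=\Delta-\delta$. All costs lie in $[-\delta,\delta]$, the vertex $v$ has cost $-\delta$, and $\OPT=1/2$. Each of the four formulations implies $\E\sum_{t\le T}w_t\le\chi\delta T\le\Delta T/16$.

Lemma \ref{lem:info} gives $\E\langle z_t,v\rangle/m\le\kappa\sqrt T\le1/4$. Both $a$ and $-\gamma$ are at least $-\delta+3\Delta/4$. Writing $1/2-\rho$ for the expected average weight on $\star$, we obtain
\[
\frac\Delta{16}\ge\delta\Big(\frac12-\rho\Big)+\Big(\frac12+\rho\Big)\Big(\frac{3\Delta}4-\delta\Big)-\frac\Delta4=\frac\Delta8-\Big(2\delta-\frac{3\Delta}4\Big)\rho .
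\]
The average regret is therefore $T\rho\ge T\Delta/(32\delta)\ge\min\{T,d\sqrt T/\delta\}/C$. Since $m\ge d/4$, choosing the harder of the two families proves the theorem. \qed

\section{Proof of Theorem \ref{thm:mab}}
\subsection{Upper Bound}
Round each observed cost randomly to $\pm1$, preserving its mean. A \emph{visit} picks an arm uniformly from $[J]$ and plays it until the sum of the rounded costs in that visit reaches $+1$. The \emph{search} performs independent visits one after another.

Let $\beta=1-1/L_+$. A visit of length $\ell$ to an arm of mean cost $\mu$ has expected discounted cost $\mu\,\E\sum_{u\le\ell}\beta^{u-1}$. This is at most $1$ for every arm, because $\E\ell=1/\mu$ when $\mu>0$. If $\mu\le-\delta$, the gambler's ruin formula gives $\Pp(\ell=\infty)\ge2\delta/(1+\delta)$, so the discounted cost is at most
\[
-\frac{2\delta^2}{(1+\delta)(1-\beta)}=-J.
\]
Averaged over the arm, each visit has discounted cost at most $-1/J$, measured from its own start. Hence the search satisfies
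\begin{equation}\label{eq:disc}
\sum_{u\ge1}(1-\beta)\beta^{u-1}\E w_u\le-g,\qquad g=\frac1{JL_+}.
\end{equation}

Let $\gamma'=\min\{\gamma,g\}$ and $D=\lceil L_+\log(4/\gamma')\rceil$, so that $\beta^D\le\gamma'/4$. Draw an integer $\sigma$ with $\Pp(\sigma=D-l)=(1-\beta)\beta^l$ for $l\ge0$. Play action $0$ before round $\max\{\sigma,1\}$, and then start the search. Before each round $t>D$, restart the search independently with probability $1-\beta$.

Compare this with an ideal process that starts at $\sigma$ even when $\sigma\le0$. Given $\sigma\le t$, the ideal search is in its own round $u$ with probability $(1-\beta)\beta^{u-1}$, and the restarts preserve this law. The two processes differ only if $\sigma\le0$, which has probability $\beta^D$. By \eqref{eq:disc},
\[
\E w_t\le-\gamma\,\Pp(\sigma>t)-g\,\Pp(\sigma\le t)+2\beta^D .
\]
This is nonpositive for all $t$, and it is at most $-g/2$ for $t\ge D$.

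From round $D+1$, run the random-start algorithm with this policy as its first incumbent, with $g/2$ in place of $\gamma$, and with the standard basis of $\mathbb R^{J+1}$ as features. Since $g$ does not depend on $\gamma$, the proof of Theorem \ref{thm:upper}(i) gives the claim.

\subsection{Lower Bound}
Give every arm reward $1$ and action $0$ reward $0$. Let $P_\pm$ be the laws on $\{\pm1\}$ with means $\pm\delta$. One uniformly random arm has cost law $P_-$, and the others have $P_+$. Let $\pi_{t,j}$ be the posterior probability that arm $j$ is the good one. We measure the remaining uncertainty by
\[
G_t=J\Big(\prod_{j=1}^J\pi_{t,j}\Big)^{1/J}\in(0,1],\qquad G_0=1.
\]

First, $G_t$ decreases slowly. Let $\lambda=\KL(P_+\|P_-)/J=\frac\delta J\log\frac{1+\delta}{1-\delta}$. If any arm is pulled in round $t$, Bayes' rule and Jensen's inequality give
\[
\E[G_t\mid\F_{t-1},A(t)]=G_{t-1}\sum_{y=\pm1}P_-(y)^{1/J}P_+(y)^{1-1/J}\ge(1-\lambda)G_{t-1}.
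\]
Action $0$ leaves $G$ unchanged. With $q_t=\mathbb I(A(t)\ne0)$ and $B_\tau=\sum_{t\le\tau}\E[q_tG_{t-1}]$, we get $\E[1-G_t]\le\lambda B_t$.

Second, every arm is costly while $G$ is close to one. Apply the AM--GM inequality to $\pi_j/J$ and the other $J-1$ posterior probabilities. It gives $J^{-1/J}G\le1-\pi_j+1/J$. Since $J^{-1/J}\ge1-(\log J)/J$, we have $\pi_j\le1-G+\eta$. The posterior mean cost of arm $j$ is therefore
\[
\delta(1-2\pi_j)\ge\delta\big[(1-2\eta)G-(1+2\eta)(1-G)\big].
\]

Combining these two facts with (C) yields
\[
(1-2\eta)B_\tau\le\frac{\gamma\tau}\delta+(1+2\eta)\lambda\sum_{t<\tau}B_t\qquad(\tau\le T).
\]
Here $\eta<1/4$. Put $\alpha=1/L_-\ge\lambda$. Then \eqref{eq:gronwall} gives $B_\tau\le\frac{2\gamma}{\delta\alpha}(1+\alpha)^\tau$, and so
\[
\sum_{t\le\tau}\E q_t\le B_\tau+\lambda\sum_{t<\tau}B_t\le\frac{4\gamma}{\delta\alpha}e^{\alpha\tau}.
\]
At $\tau=\lfloor L_-\log(\delta/\gamma)\rfloor$ this is at most $4L_-$. The average regret is thus at least $\tau-4L_-$. \qed

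\section{Conclusions and Extensions}
Given a safe action with any positive margin, the constraint of \cite{LLSY} can be met from the first round, and the optimal price is logarithmic in the margin. The saving over (P) comes from rare early runs that are individually unsafe. This should be weighed when (C) is used to model safety.

\medskip\noindent{\bf Unknown Slater's constant.} Like the algorithm of \cite{LLSY}, the random-start algorithm takes $\delta$ as an input. Without that promise, the exponential saving is lost. The argument follows the lower bound for conservative bandits \cite{WSLS}.
\begin{proposition}
Let $K=1$, $d\ge2$, $\delta\le1/8$ and $\gamma\le\delta/4$. If a policy satisfies {\rm(C)} on all instances that obey Assumptions \ref{a:model} and \ref{a:safe}, then $\Reg(T)\ge\min\{T,d/(\gamma\delta)\}/C$ on some instance with Slater's constant $\delta$.
\end{proposition}
\begin{proof}
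Take $J=d-1$ arms with reward $1$, mean cost $\delta$ and standard Gaussian cost noise. Action $0$ has reward $0$ and cost $-\gamma$. Let $\tau=\min\{T,\lfloor J/(16\gamma\delta)\rfloor\}$. By (C), the expected number of arm pulls by round $\tau$ is at most $\gamma\tau/\delta\le\tau/4$.

Change the mean cost of the arm with the fewest expected pulls to $-\delta$. The divergence between the two histories is at most $2\delta^2\gamma\tau/(\delta J)\le1/8$, so their total variation distance is at most $1/4$. The new instance has $\OPT=1$ and at most $\tau/2$ expected arm pulls by round $\tau$. Its regret is at least $\tau/2$.
\end{proof}
We have not determined whether $d$ or $d^2$ is the correct factor when $\delta$ is unknown. It also remains open whether the factor $\log^2(\bar d/\delta)$ in Theorem \ref{thm:upper}(i) is needed for an unknown context distribution.

\appendix
\section{Proof of Lemma \ref{lem:learn}}\label{app:learn}
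We use the standard confidence and potential bounds.
\begin{lemma}[{\cite[Theorem 2 and Lemma 11]{APS}}]\label{lem:linucb}
Let $\varphi_1,\dots,\varphi_n\in\mathbb R^d$ have norm at most $1$ and be chosen adaptively. Suppose that $\langle\theta,\varphi_u\rangle$ is observed with conditionally $1$-subGaussian noise, where $\|\theta\|\le\sqrt d$. Let $\Sigma_u=I+\sum_{s\le u}\varphi_s\varphi_s^\top$, let $\hat\theta_u$ be the ridge estimate, and put
\[
\rho=\sqrt d+\sqrt{2\log(1/p)+d\log(1+n)}.
\]
With probability at least $1-p$, $|\langle\hat\theta_u-\theta,\varphi\rangle|\le\rho\|\varphi\|_{\Sigma_u^{-1}}$ for all $\varphi$ and all $0\le u\le n$. On every path, $\sum_{u\le n}\|\varphi_u\|^2_{\Sigma_{u-1}^{-1}}\le2d\log(1+n)$.
\end{lemma}
Write $\hat r_u$ and $\check w_u$ for the estimates at the pair played, and put $Y_u=\check w_u+2\epsilon\mathbf1\in[-2,2]^K$. Let $\mathcal E_u\in\F_{u-1}$ be the event that all confidence bounds of round $u$ are valid. It fails with probability at most $(K+1)n^{-3}\le n^{-2}$. By Lemma \ref{lem:linucb} and Cauchy--Schwarz, $\E\sum_{u\le n}|\hat r_u-r_u|$ and each $\E\sum_{u\le n}|\check w_u^{(k)}-w_u^{(k)}|$ are at most $W=Cd\sqrt n\log n$. For large $C_0$,
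\begin{equation}\label{eq:n}
5\sqrt{Kn}+W\le n\epsilon .
\end{equation}
On $\mathcal E_u$, optimism and the choice of action give, for every rule $x$,
\begin{equation}\label{eq:drift}
\E[\langle Q_u,Y_u\rangle-V\hat r_u\mid\F_{u-1}]\le\langle Q_u,w(x)+2\epsilon\mathbf1\rangle-Vr(x).
\end{equation}
Off $\mathcal E_u$ we use $|\langle Q_u,Y_u\rangle|\le4Kn$.

\medskip\noindent{\bf Costs.} Take the Slater rule in \eqref{eq:drift}. On $\mathcal E_u$ this gives $\E[\langle Q_u,Y_u\rangle\mid\F_{u-1}]\le V-\delta\|Q_u\|/2$, which is nonpositive when $\|Q_u\|\ge2\sqrt{Kn}$.

Let $L(Q)$ be half the squared distance from $Q$ to the centered ball of radius $2\sqrt{Kn}$. Its gradient is $1$-Lipschitz, vanishes inside the ball, and equals $Q$ times a number in $[0,1]$ outside it. Also $L([Q]^+)\le L(Q)$. Hence
\[
\E L(Q_{u+1})\le\E L(Q_u)+2K+4K/n\le\E L(Q_u)+3K .
\]
It follows that $\E\|Q_u\|\le2\sqrt{Kn}+\sqrt{6Kn}\le5\sqrt{Kn}$ for $u\le n+1$. Since $\sum_{u=u_1}^{u_2}Y_u\le Q_{u_2+1}$, \eqref{eq:n} gives
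\[
\sum_{u=u_1}^{u_2}(\E w_u+2\epsilon\mathbf1)\le n\epsilon\mathbf1\qquad(u_1\le u_2\le n).
\]
Each later round has expected cost $\frac1n\sum_{u\le n}\E w_u\le-\epsilon\mathbf1$. This proves \eqref{eq:learner}.

\medskip\noindent{\bf Regret.} Let $x$ mix an optimal rule with the Slater rule, with weight $2\epsilon/\delta$ on the latter. Then $w(x)\le-2\epsilon\mathbf1$ and $r(x)\ge\OPT-2\epsilon/\delta$. Sum the inequality $\frac12\|Q_{s+1}\|^2\le\frac12\|Q_s\|^2+\langle Q_s,Y_s\rangle+2K$ and apply \eqref{eq:drift}. The failure events add at most $(4Kn+V)n^{-2}\le2K$ per round, so
\[
V\sum_{s\le u}\big(r(x)-\E\hat r_s\big)\le4Kn\qquad(u\le n).
\]
By \eqref{eq:n}, $\Reg(u)\le2n\epsilon/\delta+4\sqrt{Kn}/\delta+W\le3n\epsilon/\delta$. Each later round adds $\Reg(n)/n$. \qed

\section{Proof of Lemma \ref{lem:elim}}\label{app:elim}
We use the Kiefer--Wolfowitz theorem \cite[Theorem 21.1]{LS}. Every finite set of vectors in $\mathbb R^d$ carries a distribution, supported on at most $d(d+1)/2$ of them, whose second-moment matrix $\Sigma$ satisfies $\|\psi\|^2_{\Sigma^{-1}}\le d$ on the set. Inverses are taken on the span of the set.

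Let $a_l=2^l\delta/16$, and let $L$ be the least integer with $a_L\ge1$. Put $m_l=\lceil C_1d^2\delta^{-2}2^{-5l/4}\rceil$ for a large absolute constant $C_1$. Then $m_l\ge d^2$ for $l\le L$. Start with all actions active, and run phases $l=L,L-1,\dots,0$ as follows.
\begin{itemize}[leftmargin=*]
\item Play each active action $m_l$ times its design weight, rounded up. Pad the phase to $2m_l$ rounds with active actions.
\item Estimate the costs by least squares from this phase alone. Keep the actions whose estimates are within $a_l$ of the smallest.
\end{itemize}
After phase $0$, play any surviving action forever.

Let $Z_l$ be the largest estimation error among the active actions in phase $l$. Given the past, $Z_l^2\le(d/m_l)\sum_i\zeta_i^2$, where $\zeta_i$ are the at most $d$ coordinates of the whitened least-squares error. Each is $1$-subGaussian, so $\E\zeta_i^4\le16$. Therefore
\[
\E Z_l^4\le16d^4/m_l^2\le16C_1^{-2}\delta^42^{5l/2}.
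\]
For large $C_1$, this gives $2\E Z_l\le a_l$ and
\[
\sum_l\E(2Z_l-a_l)^+\le\sum_l\frac{16\,\E Z_l^4}{a_l^3}\le\frac{C\delta}{C_1^2}\sum_{l\ge0}2^{-l/2}\le\frac\delta4 .
\]

Phase $l$ raises the least active cost by at most $(2Z_l-a_l)^+$, so the expectation of that least cost stays at most $-3\delta/4$. Every survivor of phase $l$ is within $a_l+2Z_l$ of the least cost at the start of the phase. The largest surviving cost therefore has expectation at most $-3\delta/4+2a_l$.

It follows that $\E w_u\le-\delta/2$ after phase $0$, and that $\E w_u+\delta/2\le4a_l$ during phase $l$. Finally, $\sum_l2m_l\le Cd^2/\delta^2$ and $\sum_l8m_la_l\le Cd^2/\delta$. These bounds give \eqref{eq:learner} with $\epsilon=\delta/2$ and $n\le Cd^2/\delta^2$. \qed

\section{Proof of Theorem \ref{thm:PA}}\label{app:PA}
Identify a mixture $x$ of actions with its mean feature $\varphi(x)=(\phi(x),\psi(x))/\sqrt2\in\mathbb R^{2d}$. Apply Lemma \ref{lem:linucb} in dimension $2d$, with $n=T$ and $p=\chi/(K+1)$. Let $\tilde r_t$ and $\tilde w_t$ be the ridge estimates before round $t$, and put $b_t(x)=\rho\|\varphi(x)\|_{\Sigma_{t-1}^{-1}}$. With probability at least $1-\chi$, all estimation errors are at most $b_t(x)$. On every path,
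\[
\sum_{t\le T}b_t(A(t))^2\le B=Cd^2\log^2(2KT).
\]
We analyze the rounds before the first failure of a confidence bound. The other rounds contribute at most $\chi T\le1$ to the regret. If a step below is undefined, the policy plays action $0$.

The policy keeps a mixture $y$ and a number $g$ with $w(y)\le-g\mathbf1$. Initially $y$ is action $0$ and $g=\gamma$. Under (A), it first plays action $0$ for $\lceil64\rho^2/\gamma^2\rceil$ rounds, which ensures $b_t(y)\le g/8$. It then selects a target $x_t$ in each round.
\begin{itemize}[leftmargin=*]
\item {\bf Phase 1.} Let $x_t$ maximize $b_t(x)-\max_k\tilde w_t^{(k)}(x)$, and call the maximum $h_t$. Then $h_t\ge\delta$ and $w(x_t)\le(2b_t(x_t)-h_t)\mathbf1$. As soon as $b_t(x_t)\le h_t/16$, set $y=x_t$ and $g=h_t/2$, and move to Phase 2. From then on, $w(y)\le-g\mathbf 1$, $\delta/2\le g\le1$ and $b_t(y)\le g/8$.
\item {\bf Phase 2.} Let $x_t$ maximize $\tilde r_t(x)+b_t(x)$ subject to $\tilde w_t(x)\le b_t(x)\mathbf1$. Then $r(x_t)\ge\OPT-2b_t(x_t)$.
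\end{itemize}
In both phases, $w(x_t)\le2b\mathbf1$ with $b=b_t(x_t)$. Put $q=g/(g+2b)$ and $z_t=(1-q)y+qx_t$, so that $w(z_t)\le0$. Under (P), sample an action from $z_t$. Under (A), play $z_t$ as a blended action. This proves feasibility.

Note that $1-q=2qb/g$. Whenever $b_t(y)\le g/8$, the triangle inequality gives
\begin{equation}\label{eq:width}
b_t(z_t)\ge qb-(1-q)b_t(y)\ge\tfrac34qb .
\end{equation}
In Phase 1 we have $b>\delta/16\ge\gamma/16$, so $qb\ge\gamma/18$. Under (P), the conditional mean of $b_t(A(t))^2$ is at least $qb^2\ge\gamma\delta/288$. The expected length of the phase is thus at most $288B/(\gamma\delta)$. Under (A), \eqref{eq:width} gives $b_t(z_t)\ge\gamma/24$, so its length is at most $576B/\gamma^2$.

In Phase 2, \eqref{eq:width} bounds the regret of a round by
\[
(1-q)+2qb\le4qb/g\le12\,b_t(z_t)/\delta .
\]
By convexity, $b_t(z_t)\le\E[b_t(A(t))\mid\F_{t-1}]$. Cauchy--Schwarz then bounds the regret of this phase by $12\sqrt{TB}/\delta$. Adding the contributions proves the theorem. \qed

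\end{document}
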